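\documentclass[11pt]{article}
\usepackage[round,authoryear]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\fR}{\mathfrak{R}}
\newcommand{\bi}{\boldsymbol{i}}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ass}{A\hspace{-4pt}}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\title{Supervised Deep Learning is Locally Minimax\\ for Every Exponential Family and Every Design}
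\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for deep learning with exponential-family responses are worst-case rates, usually stated through a dimension of the inputs and proved under curvature conditions on the likelihood. They do not say whether a network learns the problem it is given as fast as that problem allows. We show that it does. Consider maximum likelihood over ReLU networks, penalized by the size of the network in bits. Take any exponential family, any input distribution, any class of compositions of smooth functions, and any Hellinger ball in that class. Unless the ball is so small that no method can improve on guessing its center by more than a squared logarithm, this one estimator matches the minimax risk of the ball, up to a cubed logarithm, at every target within half the radius of the center. No strong convexity is needed. For $\beta$-H\"older targets we compute the local rate. It is determined by the input distribution weighted, scale by scale, by the information that a label carries about the target. For classification with logits of size $T$ this gives a learning curve with three power laws, of which the classical one, $n^{-2\beta/(2\beta+d)}$, begins only at $n=T^{2\beta+d-2}$. The proofs rest on two facts. A target whose neighborhood can be learned can be pruned to a small network, and the ability of networks to memorize gives maximum likelihood an oracle inequality in the Hellinger distance alone.
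\end{abstract}

\section{Introduction}
The statistical theory of supervised deep learning explains the success of neural networks by showing that they exploit structure. If the inputs lie on a set of dimension $s$ and the target is $\beta$-H\"older, least squares over ReLU networks converges at the rate $n^{-2\beta/(2\beta+s)}$ \citep{nakada,chen22,jiao}. If the target is a composition of simple functions, the rate depends on the components \citep{sh20,naglerlanger}. \citet{cb} carried this program to responses from an exponential family. They also replaced $s$ by the entropic dimension of the input distribution, which can be smaller.

Each of these theorems fixes a model and bounds the worst case over it. The question behind them remains: does a network learn a given problem as fast as that problem allows? For exponential families the worst case is an especially poor guide, because the information in a label depends on the unknown target. If labels are nearly deterministic, only inputs close to the decision boundary are informative. If an event is rare, a small change in its probability matters a great deal. \citet{cb} remove these effects by assuming that the curvature of the log-partition function is bounded above and below. Their constants depend on the ratio of the two bounds, which for logits of size $T$ is exponential in $T$. Rates without such an assumption are known for classification \citep{bos,zsz} and for Poisson processes \citep{yara}, but they are again worst-case rates.

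This paper answers the question by comparing a single estimator with every competitor on every neighborhood of the truth. The competitor may know the input distribution, the compositional structure, the smoothness, and the center and radius of the neighborhood. The estimator knows only the likelihood. The main results are the following.
\begin{itemize}
\item Theorem~\ref{thm_local} shows that penalized maximum likelihood over ReLU networks attains the local minimax risk, up to logarithmic factors, as soon as the neighborhood is large enough for data to be of use. It holds for every exponential family, every input distribution and every sample size.
\item Theorem~\ref{thm_rate} computes the local rate for H\"older targets, with matching upper and lower bounds. Its exponent defines a \emph{Fisher dimension} of the pair formed by the input distribution and the target. The entropic-dimension rate of \citet{cb} follows as a special case, without knowledge of the smoothness or the dimension (Corollary~\ref{cor_dim}).
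\item Corollaries~\ref{cor_temp} and~\ref{cor_small} give the minimax rates for classification with large logits and with small class probabilities. For uniform inputs and $\beta\le1$, the second is polynomially faster than the bound of \citet{bos}.
\item Lemma~\ref{lem_oracle} is an oracle inequality for maximum likelihood whose approximation term is a Hellinger distance, with no bound on likelihood ratios.
\end{itemize}

Several ingredients have precedents. The estimator is a minimum complexity estimator in the sense of \citet{barroncover}, whose risk bound has a Kullback--Leibler approximation term. Maximum likelihood does not in general satisfy a Hellinger oracle inequality, which is why it was replaced by tests and $\rho$-estimators \citep{birge06,bbs}. These have been applied to one-parameter exponential families and to networks \citep{baraudchen,chen24}. That adding one penalized parameter per observation truncates a loss is known in robust regression \citep{sheowen}; we use the fact that a network class already contains such parameters. Comparing an estimator with the hardest hyperrectangle in a class goes back to \citet{dlm} and \citet{dj} in the Gaussian sequence model. Local rates that reflect a small density or an uneven design were obtained by \citet{pr} and \citet{shz}, and \citet{lcl} show that least squares over networks adapts to local regularity and to the design. We know of no earlier estimator, neural or not, that has the property in Theorem~\ref{thm_local}.

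Section~\ref{sec_background} contains definitions and Section~\ref{sec_framework} describes the model and the estimator. Local optimality is stated in Section~\ref{sec_local} and the explicit rates in Section~\ref{sec_rates}. Section~\ref{sec_proofs} proves the two theorems, and Section~\ref{sec_con} concludes. The remaining proofs are in the appendices.

\section{Background}\label{sec_background}
We write $A\precsim A'$ if $A\le CA'$, and $A\asymp A'$ if the reverse also holds. Each statement specifies what $C$ may depend on. The norm $\|\cdot\|$ on vectors is the maximum norm, and $\|f\|_\infty$ is the supremum over $[0,1]^d$. The squared Hellinger distance between densities is $h^2(p,q)=\int(\sqrt p-\sqrt q)^2\le2$. We use the standard facts that $h^2$ is convex, is subadditive over products and is at most the Kullback--Leibler divergence, and that $h$ dominates the total variation distance.

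\begin{defn}[Neural networks]
A network $g:\R^d\to\R^k$ is an ordered list of units. Each unit applies the identity or the ReLU $u\mapsto u_+$ to an affine function of the inputs and of earlier units. The last $k$ units are the outputs. All weights and biases are dyadic rationals. We let $\cW(g)$ be the number of nonzero weights plus the number of units. The \emph{word length} $b(g)$ is the least integer $b\ge1$ such that all weights and biases lie in $2^{-b}\Z\cap[-2^b,2^b]$. The \emph{size} of $g$ is
\[S(g)=\cW(g)\big(b(g)+\log(\cW(g)+d)\big).\]
Up to a constant, this is the number of bits used to store $g$.
\end{defn}

\begin{defn}[H\"older functions]
Let $\beta>0$ and $s=\lceil\beta\rceil-1$. For $f:[0,1]^d\to\R^k$, the norm $\|f\|_{\cH^\beta}$ is the least $L$ such that all partial derivatives of order at most $s$ are bounded by $L$, and those of order $s$ are $(\beta-s)$-H\"older with constant $L$. The ball of radius $L$ is $\cH^\beta(L)$.
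\end{defn}

To describe compositions we use the tensor-product cardinal B-spline $M$ of degree $m\ge1$. In dimension $t$ it is nonnegative and Lipschitz, it vanishes outside $(0,m+1)^t$, and its integer translates sum to one.

\begin{defn}[Solid composition classes]\label{def_solid}
Fix integers $V\ge k$ and $t,m\ge1$, and numbers $\gamma\in(0,1)$ and $B\ge1$. A \emph{representation} of $f:[0,1]^d\to\R^k$ is a recursion
\[z_v=\phi_v\big(A_v(x,z_1,\dots,z_{v-1})\big),\qquad \phi_v(u)=\sum_{j\ge0}\sum_{\bi\in\Z^{t_v}}c_{v,j,\bi}\,M(2^ju-\bi),\qquad v=1,\dots,V,\]
with $f(x)=(z_{V-k+1},\dots,z_V)$. Here $A_v$ is a matrix with $t_v\le t$ rows and entries in $[-B,B]$, and $|c_{v,j,\bi}|\le B2^{-j\gamma}$. We call $j$ the level of the coefficient. A class $\cC$ is \emph{solid} if it consists of the functions given by a set of representations that is closed under multiplying the coefficients by arbitrary numbers in $[0,1]$.
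\end{defn}

For example, restrict the matrices in any way and require
\[\Big\|\big(2^{j(\beta_v-t_v/p_v)}\|c_{v,j,\cdot}\|_{\ell_{p_v}}\big)_{j\ge0}\Big\|_{\ell_{q_v}}\le L_v\le B,\qquad t_v/p_v+\gamma\le\beta_v<m-1.\]
On a bounded cube this describes a ball of the Besov space $B^{\beta_v}_{p_v,q_v}$ in an equivalent norm \citep{devorepopov}. For $p_v=q_v=\infty$ and non-integer $\beta_v$ it is a H\"older ball. In this sense solid classes include H\"older and Besov balls, additive and multi-index models, and the composition classes of \citet{sh20}. The smoothness may also vary from place to place.

\section{Learning Framework}\label{sec_framework}
Let $\nu$ be a measure on $\R^k$ with log-partition function $\Psi$. A network output $\theta\in\R^k$ is turned into the density
\[p_\theta(y)=\exp\big(\langle\eta(\theta),y\rangle-\Psi(\eta(\theta))\big)\]
with respect to $\nu$. The link $\eta$ takes values in the natural parameter space and acts on each coordinate by a continuous nondecreasing function. It may be the identity, a clipping, or the map from the mean to the natural parameter. If $k=1$ and an endpoint of the support of $\nu$ is an atom, we allow the corresponding value $\eta=\pm\infty$, which stands for the point mass at that atom. Thus a probability may equal $0$ or $1$, and a Poisson mean may vanish.

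\begin{ass}\label{a1}
The pairs $(X_i,Y_i)$, $i=1,\dots,n$, with $n\ge3$, are independent. The input $X_i$ has an arbitrary distribution $\lambda$ on $[0,1]^d$, and given $X_i$ the response has density $p_{f(X_i)}$.
\end{ass}

\begin{ass}\label{a2}
For some $B\ge1$ and all $\theta,\theta'$, we have $h^2(p_\theta,p_{\theta'})\le B\|\theta-\theta'\|$.
\end{ass}

We use the same $B$ here and in Definition~\ref{def_solid}. It enters the results only through
\[\ell=\log(ndB).\]
Assumption A\ref{a2} holds with $B=1\vee\sqrt{k\sigma}$ if $\eta$ is the identity or a clipping and $\nabla^2\Psi\preceq\sigma I$ on its range. It therefore holds for the Gaussian, logistic and softmax likelihoods, and for any exponential family after clipping to a compact box in the interior of the parameter space. It holds with $B=2$ for the Bernoulli family indexed by its mean in $[0,1]$ and for the Poisson family indexed by its mean in $[0,\infty)$. No lower bound on the curvature is assumed.

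The estimator is
\begin{equation}\label{eq_mle}
\hat f\in\argmin_{g}\Big\{-\sum_{i=1}^n\log p_{g(X_i)}(Y_i)+10\,S(g)\Big\},
\end{equation}
where $g$ ranges over all networks and ties are broken by a fixed enumeration. A minimizer exists almost surely (Appendix~\ref{app_oracle}). Up to a term that does not depend on $g$, the sum in \eqref{eq_mle} is the Bregman loss of \citet{cb}. There is nothing to tune.

\section{Locally Optimal Rates for Arbitrary Distributions}\label{sec_local}
We measure the error by
\[H^2(g,f)=\int h^2\big(p_{g(x)},p_{f(x)}\big)\,\lambda(dx),\]
and we define $H^2(\hat p,f)$ in the same way for any conditional density $\hat p$. Under the assumptions of \citet{cb}, with outputs clipped to a bounded interval, $H$ is equivalent to the $L_2(\lambda)$ distance. In general it controls the excess test loss
\[\fR(\hat p)=\int\mathrm{KL}\big(p_{f(x)}\,\|\,\hat p(\cdot\,|\,x)\big)\,\lambda(dx)\]
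after a small amount of label smoothing.

\begin{lem}\label{lem_kl}
Assume A\ref{a2} and $\|f\|_\infty\le R$, where $R\ge1$. Let $\bar p$ be the average of $p_\theta$ over a regular grid of $[-R,R]^k$ with mesh at most $2^{-k-2}/B$ and $N\le(2^{k+4}BR)^k$ points. Then $\tilde p=(1-\frac1n)p_{\hat f}+\frac1n\bar p$ satisfies
\[\fR(\tilde p)\le7\log(4nN)\,\big(H^2(\hat f,f)+2/n\big).\]
\end{lem}

Since $\fR(\hat p)\ge H^2(\hat p,f)$ for every $\hat p$, the rates below also hold for the excess test loss of $\tilde p$, with one more logarithm in the upper bounds.

For a set $\cS$ of functions, the minimax risk is
\[\fM_n(\cS)=\inf_{\hat p}\sup_{f\in\cS}\E_fH^2(\hat p,f).\]
The infimum runs over all estimators of the conditional density, and they may depend on $\lambda$ and $\cS$. Let $\cC(f_0,\rho)=\{f\in\cC:H(f,f_0)\le\rho\}$. Ignoring the data and guessing $f_0$ shows that $\fM_n(\cC(f_0,\rho))\le\rho^2$. The main theorem applies as soon as some estimator does appreciably better.

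\begin{thm}[Local minimaxity]\label{thm_local}
Assume A\ref{a1}--\ref{a2} and let $\cC$ be a solid class. There is a constant $C$, depending only on $V,t,m,\gamma$, with the following property. For every $f_0\in\cC$ and every $\rho\in(0,\infty]$ such that
\begin{equation}\label{eq_learnable}
\fM_n\big(\cC(f_0,\rho)\big)\le\frac{\rho^2}{C\ell^2},
\end{equation}
the estimator \eqref{eq_mle} satisfies
\[\sup_{f\in\cC(f_0,\rho/2)}\E_fH^2(\hat f,f)\le C\,d\,\ell^3\Big(\fM_n\big(\cC(f_0,\rho)\big)+\frac1n\Big).\]
\end{thm}

The constant does not depend on the family, on $\lambda$ or on $f_0$, so all three may change with $n$. The estimator does not depend on $\cC$ or $\rho$ either. Its risk at $f_0$ is therefore governed by the most favorable solid class containing $f_0$, and by the smallest radius at which \eqref{eq_learnable} holds. In particular, a guarantee proved for any method on such a neighborhood passes to the deep network, with no new approximation theorem.

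A condition like \eqref{eq_learnable} is necessary, because the minimax risk tends to zero with $\rho$. Some structure of the class is necessary too. Let $\cC$ consist of $e^{n^2}$ Bernoulli mean functions with values in $[1/4,3/4]$, at mutual distance more than a constant $\rho$. Every ball of radius $\rho$ is then a single point with minimax risk zero. Yet by Fano's inequality every estimator has risk of order $\rho^2$ somewhere in $\cC$.

\section{Rates for Low Fisher Dimension}\label{sec_rates}
Theorem~\ref{thm_local} shows that the rate is optimal without computing it. For H\"older targets it can be written down. Let $\cQ_j$ be the partition of $[0,1]^d$ into dyadic cubes of side $2^{-j}$, and put
\[\omega(\theta,\tau)=\sup_{\|u\|\le\tau}h^2(p_\theta,p_{\theta+u}).\]
For $k=1$, a regular point $\theta$ and small $\tau$, this is close to $I(\theta)\tau^2/4$, where $I$ is the Fisher information. Unlike $I$, it remains meaningful for large perturbations and at the boundary of the family.

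\begin{defn}[Fisher-weighted design]
For $f\in\cH^\beta(L)$ and $j\ge0$, let $\Lambda_j(dx)=\omega\big(f(x),L2^{-j\beta}\big)\,\lambda(dx)$. The \emph{local rate} at $f$ is
\[\varepsilon_n^2(f)=\sup_{j\ge0}\ \sum_{Q\in\cQ_j}\min\Big\{\Lambda_j(Q),\frac1n\Big\}.\]
\end{defn}

A cube contributes the cost $\Lambda_j(Q)$ of ignoring the detail of $f$ at its scale, or the cost $1/n$ of estimating that detail, whichever is smaller.

\begin{thm}[The local rate]\label{thm_rate}
Assume A\ref{a1}--\ref{a2} and let $f\in\cH^\beta(L)$ with $0<L\le B$.
\begin{enumerate}
\item[(a)] With $C$ depending only on $\beta,d,k$,
\[\E_fH^2(\hat f,f)\le C\ell^3\big(\varepsilon_n^2(f)+1/n\big).\]
\item[(b)] For all $a\in(0,1]$ and $\rho\in(0,\infty]$, with $c>0$ depending only on $\beta,d,k,a$,
\[\fM_n\big(\{f':\|f'-f\|_{\cH^\beta}\le aL,\ H(f',f)\le\rho\}\big)\ge c\min\{\rho^2,\varepsilon_n^2(f)\}-1/n.\]
\end{enumerate}
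\end{thm}

The theorem describes every Hellinger ball in $\cH^\beta(L)$. If the radius is $\rho$ and $\bar\varepsilon$ is the supremum of $\varepsilon_n$ over the ball, the minimax risk is at most $C\ell^3(\min\{\rho^2,\bar\varepsilon^2\}+1/n)$. After $\rho$ and $L$ are doubled, it is at least $c\min\{\rho^2,\bar\varepsilon^2\}-1/n$.

When the family, $\lambda$ and $f$ are fixed, the exponent of the local rate defines a dimension. The form of the definition is borrowed from the formula of \citet{knz} for the quantization dimension.

\begin{defn}[Fisher dimension]
Let $q^*$ be the infimum of those $q\in(0,1]$ for which $\sup_j\sum_{Q\in\cQ_j}\Lambda_j(Q)^q<\infty$. The Fisher dimension of $(\lambda,f)$ is $d_F=2\beta q^*/(1-q^*)$.
\end{defn}

Recall that the entropic dimension $\bar d_{2\beta}(\lambda)$ is the upper limit of $\log\mathcal N_r/\log(1/r)$ as $r\downarrow0$. Here $\mathcal N_r$ is the least number of balls of radius $r$ that cover a set of probability at least $1-r^{2\beta}$.

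\begin{cor}\label{cor_dim}
In the setting of Theorem~\ref{thm_rate}, $\E_fH^2(\hat f,f)=O(n^{-2\beta/(2\beta+s)})$ for every $s>d_F$. For $0<s<d_F$, no estimator has this rate uniformly over a H\"older neighborhood of $f$. If $h(p_\theta,p_{\theta'})\le\sigma\|\theta-\theta'\|$ for some $\sigma$, then $d_F\le\bar d_{2\beta}(\lambda)$.
\end{cor}

The last hypothesis holds under the assumptions of \citet{cb}. The next two results concern situations that those assumptions exclude. The first is classification with confident labels.

\begin{cor}[Large logits]\label{cor_temp}
Let $\lambda$ be uniform, $d\ge2$, $\beta>1$ and $T\ge1$. Let $Y$ be Bernoulli with logit in
\[\cB_T=\big\{Tg:\ g\in\cH^\beta(1),\ \lambda(|g|\le u)\le8u\text{ for all }u>0\big\}.\]
For $n\ge n_0$,
\[\psi_{n,T}\precsim\fM_n(\cB_T)\le\sup_{f\in\cB_T}\E_fH^2(\hat f,f)\precsim\psi_{n,T}\log^4(nT),\]
where $n_0$ and the constants depend only on $\beta$ and $d$, and
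\[\psi_{n,T}=\begin{cases}
n^{-\frac{\beta}{\beta+d-1}}, & n\le T^{\frac{\beta+d-1}{\beta}},\\[3pt]
T^{\frac{d-1}{2\beta+d-1}}\,n^{-\frac{2\beta}{2\beta+d-1}}, & T^{\frac{\beta+d-1}{\beta}}\le n\le T^{2\beta+d-2},\\[3pt]
T^{\frac{d-2\beta}{2\beta+d}}\,n^{-\frac{2\beta}{2\beta+d}}, & n\ge T^{2\beta+d-2}.
\end{cases}\]
\end{cor}

In the first regime the labels are effectively noiseless, and the rate is that of boundary estimation \citep{mt}. In the second, the problem is a regression along the $(d-1)$-dimensional decision boundary. Only in the third does the dimension of $\lambda$ itself appear. Three temperature regimes were found for \emph{parametric} logistic regression by \citet{hsu}.

The second result concerns rare events. Under the small value bound below, \citet{bos} proved the rate $n^{-(1+\alpha)\beta/((1+\alpha)\beta+d)}$ for arbitrary designs. For the uniform design the true rate is faster for every $\alpha\in(0,1)$, and $\hat f$ attains it.

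\begin{cor}[Small probabilities]\label{cor_small}
Let $\lambda$ be uniform, $\beta\le1$ and $0<\alpha<1$. Let $Y$ be Bernoulli with mean in
\[\cS_\alpha=\big\{f\in\cH^\beta(1):\ 0\le f\le1,\ \lambda(\min\{f,1-f\}\le u)\le4u^\alpha\text{ for all }u>0\big\}.\]
Put $\psi_n=\max\big\{n^{-\frac{(1+\alpha)\beta}{\beta+d}},\,n^{-\frac{2\beta}{2\beta+d}}\big\}$. With constants depending only on $\alpha,\beta,d$,
\[\psi_n\precsim\fM_n(\cS_\alpha)\le\sup_{f\in\cS_\alpha}\E_fH^2(\hat f,f)\precsim\psi_n\log^3n.\]
\end{cor}

\section{Proof of the Main Results}\label{sec_proofs}
The upper bounds are proved in Section~\ref{sec_upper} and the lower bound in Section~\ref{sec_lower}. Both use the following form of Assouad's lemma, proved in Appendix~\ref{app_support}.

\begin{lem}\label{lem_cube}
Let $E_1,\dots,E_N$ be disjoint subsets of $[0,1]^d$, and let $f,f_1,\dots,f_N$ satisfy
\[a_i:=\int_{E_i}h^2\big(p_{f(x)},p_{f_i(x)}\big)\,\lambda(dx)\le\frac1n.\]
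For $\xi\in\{0,1\}^N$, let $f_\xi$ equal $f_i$ on $E_i$ when $\xi_i=1$, and equal $f$ elsewhere. Then $H^2(f_\xi,f)\le\sum_ia_i$ for all $\xi$, and $\fM_n(\{f_\xi\})\ge\frac1{32}\sum_ia_i$.
\end{lem}

\subsection{Proof of the Upper Bounds}\label{sec_upper}
\subsubsection{Generalization Error}
The classical analysis compares $\hat f$ with a fixed network $g$ and pays the Kullback--Leibler divergence from the truth to $g$. Without curvature bounds, this can exceed $H^2(g,f)$ by a power of $B$, or be infinite. We compare $\hat f$ instead with a network that depends on the sample. It agrees with $g$, except that it memorizes the true value of $f$ wherever $g$ has explained the data badly. Each correction has a small fixed cost in the penalty, so the log-likelihood ratio is in effect truncated.

\begin{lem}[Oracle inequality]\label{lem_oracle}
Assume A\ref{a1}--\ref{a2}. Suppose that $\|f\|_\infty\le R$ and $\|f(x)-f(x')\|\le R\|x-x'\|^{\gamma_0}$, where $R\ge1$ and $\gamma_0\in(0,1]$. Let $b\ge\gamma_0^{-1}\log(ndkBR)$ be an integer. For every network $g$ with $b(g)\le b$ and $\|g\|_\infty\le2^b$,
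\[\E_fH^2(\hat f,f)\le Cb\Big((d+k)H^2(g,f)+\frac{\cW(g)+d+k}{n}\Big),\]
where $C$ is an absolute constant.
\end{lem}

The proof is in Appendix~\ref{app_oracle}.

\subsubsection{Approximation Error}
Constants in this subsection depend only on $V,t,m,\gamma$. The first step is a routine construction in the manner of \citet{yarotsky} and \citet{suzuki}, given in Appendix~\ref{app_net}.

\begin{lem}\label{lem_net}
Every function with a representation satisfies the hypotheses on $f$ in Lemma~\ref{lem_oracle}, with $\gamma_0=\gamma^V$ and $\log R\precsim\ell$. Moreover, there is an integer $J\precsim\ell$ with the following property. If $f^\circ$ has a representation with at most $N$ nonzero coefficients on the levels $j\le J$, then some network $g$ has $\cW(g)\precsim N\ell+d$, $b(g)\precsim\ell$ and $\|g-f^\circ\|_\infty\le1/(nB)$.
\end{lem}

By A\ref{a2}, this network has $H^2(g,f^\circ)\le1/n$. Lemma~\ref{lem_oracle} with $b\asymp\ell$ then gives, for every $f$ with a representation,
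\begin{equation}\label{eq_sparse}
\E_fH^2(\hat f,f)\precsim d\,\ell\Big(H^2(f^\circ,f)+\frac1n\Big)+\frac{N\ell^2}{n}.
\end{equation}

The main step is to find a sparse $f^\circ$. It reverses the usual order of argument, since it derives an approximation theorem from a bound on the statistical risk.

\begin{lem}[Pruning]\label{lem_prune}
Let $\cC$ be solid, $K=V(J+1)(m+1)^t$ and $\mu=32\,\fM_n(\cC(f_0,\rho))$. Suppose that $K\sqrt\mu<\rho/2$. For every $f\in\cC(f_0,\rho/2)$ there is $f^\circ\in\cC$ with $H(f^\circ,f)\le K\sqrt\mu$ that has a representation with at most $Kn\mu$ nonzero coefficients on the levels $j\le J$.
\end{lem}

\begin{proof}
Take a representation of $f$ from the set that defines $\cC$. Group its coefficients on the levels $j\le J$ into blocks, according to the node $v$, the level $j$, and the residue of $\bi$ modulo $m+1$. There are at most $K$ blocks, and we treat them one after another. In each we will set all but $n\mu$ coefficients to zero, while moving the function by at most $\sqrt\mu$ in the distance $H$. This proves the lemma.

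Let $f'\in\cC$ be the current function when a block at node $v$ and level $j$ is reached. By induction,
\begin{equation}\label{eq_induct}
H(f',f_0)\le\rho/2+(K-1)\sqrt\mu<\rho-\sqrt\mu .
\end{equation}
Let $u(x)=A_v(x,z_1,\dots,z_{v-1})$ be the current argument of $\phi_v$. For $\bi$ in the block put
\[E_{\bi}=\big\{x:\ 2^ju(x)-\bi\in(0,m+1)^{t_v}\big\}.\]
These sets are disjoint, only finitely many are nonempty, and they do not depend on the coefficients in the block. For $x\in E_{\bi}$, the value $z_v$ depends on the block only through $c_{v,j,\bi}$, and hence so does $f'(x)$. Outside the union of the sets, $f'(x)$ does not depend on the block.

Let $\Phi_{\bi}(s)$ be the squared distance $H^2$ between $f'$ and the function obtained by multiplying $c_{v,j,\bi}$ by $1-s$. It is continuous on $[0,1]$ and vanishes at $0$. We claim that
\begin{equation}\label{eq_claim}
\sigma:=\sum_{\bi}\min\{\Phi_{\bi}(1),1/n\}\le\mu .
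\end{equation}
Suppose not. By \eqref{eq_induct} there is $\sigma'\in(\mu,\sigma]$ with $H(f',f_0)+\sqrt{\sigma'}\le\rho$. By continuity there are $s_{\bi}\in[0,1]$ with
\[\Phi_{\bi}(s_{\bi})=\frac{\sigma'}{\sigma}\min\{\Phi_{\bi}(1),1/n\}.\]
Applying any subset of these shrinkages gives a function in $\cC$. These functions form a family as in Lemma~\ref{lem_cube}, with $\sum_{\bi}a_{\bi}=\sigma'$. The family lies in $\cC(f_0,\rho)$, and its minimax risk is at least $\sigma'/32>\mu/32$. This contradicts the definition of $\mu$ and proves \eqref{eq_claim}.

Now set to zero every coefficient of the block with $\Phi_{\bi}(1)\le1/n$. By \eqref{eq_claim}, at most $n\mu$ coefficients survive. The sets $E_{\bi}$ are disjoint, so the squared distance moved is the sum of $\Phi_{\bi}(1)$ over the deleted coefficients. This sum is at most $\mu$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm_local}}
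\begin{proof}
We have $K\precsim\ell$. So if $C$ is large enough, \eqref{eq_learnable} implies $K\sqrt\mu<\rho/2$. Given $f\in\cC(f_0,\rho/2)$, insert the function $f^\circ$ of Lemma~\ref{lem_prune} into \eqref{eq_sparse}. This gives
\[\E_fH^2(\hat f,f)\precsim d\,\ell\,(K^2\mu+1/n)+K\mu\,\ell^2\precsim d\,\ell^3(\mu+1/n).\qedhere\]
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm_rate}(a)}
\begin{proof}
Constants now depend on $\beta,d,k$. Write $\varepsilon=\varepsilon_n(f)$ and take $m=\lceil\beta\rceil+2$. By Lemma~\ref{lem_dp},
\[f(x)=\sum_{j,\bi}c_{j,\bi}\,M(2^jx-\bi),\qquad c_{j,\bi}\in\R^k,\quad\|c_{j,\bi}\|\le C_1L2^{-j\beta},\]
where $C_1\ge1$ and we keep only the splines that do not vanish on the whole cube. This is a representation with $V=k$, $t=d$, $\gamma=\min\{\beta,1/2\}$, and $C_1B$ in place of $B$. Let $J$ be the corresponding integer from Lemma~\ref{lem_net}. Choose $j_0$ with $C_1\sum_{j\ge j_0}2^{-j\beta}\le1$.

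Call $Q\in\cQ_j$ \emph{heavy} if $\Lambda_j(Q)>1/n$, and \emph{light} otherwise. Each $\cQ_j$ has at most $n\varepsilon^2$ heavy cubes, and its light cubes have total $\Lambda_j$-mass at most $\varepsilon^2$. For each $0\le j\le J-j_0$, delete every term of level $j+j_0$ whose support meets no heavy cube of $\cQ_j$. Call the result $f^\circ$. A cube of $\cQ_j$ meets boundedly many supports of level $j+j_0$. Hence $f^\circ$ has $N\precsim1+\ell n\varepsilon^2$ nonzero coefficients on the levels up to $J$.

Suppose that $f^\circ(x)\ne f(x)$. Let $j+j_0$ be the lowest level of a deleted term that does not vanish at $x$. Then $x$ lies in a light cube of $\cQ_j$. The splines of each level sum to at most one, so
\[\|f^\circ(x)-f(x)\|\le C_1L\sum_{j'\ge j+j_0}2^{-j'\beta}\le L2^{-j\beta}.\]
It follows that
\[H^2(f^\circ,f)\le\sum_{j\le J}\ \sum_{Q\in\cQ_j\text{ light}}\Lambda_j(Q)\le(J+1)\varepsilon^2 .\]
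The bound now follows from \eqref{eq_sparse}.
\end{proof}

\subsection{Proof of the Minimax Rates}\label{sec_lower}
In the definition of $\Lambda_j$ the worst perturbation $u$ may change from point to point, whereas a smooth alternative needs a single $u$ on each cube. The exponential form of the likelihood closes this gap.

\begin{lem}\label{lem_vertex}
Let $\theta$ lie in an axis-parallel box with vertices $\theta_1,\dots,\theta_{2^k}$. There is $Z\in[0,1]$ with $\min_ip_{\theta_i}\le Zp_\theta\le\max_ip_{\theta_i}$ almost everywhere. For every density $p$,
\[(1-\sqrt Z)^2\le\sum_ih^2(p_{\theta_i},p)\qquad\text{and}\qquad h^2(p_\theta,p)\le4\sum_ih^2(p_{\theta_i},p).\]
\end{lem}

The proof is in Appendix~\ref{app_support}.

\begin{proof}[Proof of Theorem~\ref{thm_rate}(b)]
Write $\varepsilon=\varepsilon_n(f)$, which we may assume is positive. Choose $j$ with $\sum_{Q\in\cQ_j}\min\{\Lambda_j(Q),1/n\}\ge\varepsilon^2/2$. Let $K_0$ be a large integer, fixed below. If $2^j\le K_0$, then $\varepsilon^2\le2K_0^d/n$ and the claim is trivial for small $c$. So assume that $w:=K_02^{-j}<1$, and put $\tau=L2^{-j\beta}$.

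Let $\varphi$ be a smooth function that equals $1$ on $[-\frac12,\frac12]^d$ and is supported in $(-1,1)^d$. Put $\varphi_Q(x)=\varphi((x-x_Q)/w)$, where $x_Q$ is the center of $Q$. Split $\cQ_j$ into $(2K_0)^d$ classes according to position modulo $2K_0$. Within a class the functions $\varphi_Q$ have disjoint supports. Some class $\cQ'$ satisfies
\[\sigma:=\sum_{Q\in\cQ'}\min\{\Lambda_j(Q),1/n\}\ge(2K_0)^{-d}\varepsilon^2/2 .\]
If $\|u_Q\|\le\tau$ for all $Q$, the derivatives of order $i$ of $\sum_{Q\in\cQ'}u_Q\varphi_Q$ are $O(\tau w^{-i})$. Its H\"older norm is therefore at most $C\tau w^{-\beta}=CK_0^{-\beta}L$. Fix $K_0$ so that this is at most $aL$.

Apply Lemma~\ref{lem_vertex} to the box $f(x)+[-\tau,\tau]^k$ with $p=p_{f(x)}$, and integrate over $Q$. This shows that some $u_Q\in\{-\tau,\tau\}^k$ has
\[H^2(f+u_Q\varphi_Q,f)\ge\int_Qh^2\big(p_{f(x)+u_Q},p_{f(x)}\big)\,\lambda(dx)\ge2^{-k-2}\Lambda_j(Q).\]
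Let $\vartheta=\min\{2^{-k-2},\rho^2/\sigma\}$. By continuity there is $s_Q\in[0,1]$ with
\[H^2(f+s_Qu_Q\varphi_Q,f)=\vartheta\min\{\Lambda_j(Q),1/n\}.\]
The functions $f+\sum_Q\xi_Qs_Qu_Q\varphi_Q$, $\xi\in\{0,1\}^{\cQ'}$, lie in the required set. By Lemma~\ref{lem_cube} their minimax risk is at least $\vartheta\sigma/32\ge c\min\{\rho^2,\varepsilon^2\}$.
\end{proof}

\section{Conclusion}\label{sec_con}
A deep network fitted by penalized maximum likelihood competes, on every neighborhood where learning is possible, with the best method designed for that neighborhood. This holds for all exponential families and all input distributions. For H\"older targets, the quantity that governs learning is the input distribution weighted by the information in the labels, and no dimension of the inputs alone can replace it.

The results concern a global minimizer over networks with finite-precision weights, and they say nothing about how to compute one. We have not optimized the logarithmic factors. The bound in Theorem~\ref{thm_local} is linear in $d$ up to logarithms, but our constant is exponential in the number of nodes and in their arity. For the same reason, the constants in Theorem~\ref{thm_rate} are exponential in $d$. Whether a gradient method can be locally minimax in the present sense is open.

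\appendix
\section{Proofs of Main Lemmata}
\subsection{Proof of Lemma~\ref{lem_oracle}}\label{app_oracle}
All constants are absolute. We may assume that $\cW(g)\le n$, since $H^2\le2$.

\emph{Step 1: counting networks.} A network with $\cW=W$ and word length $b'$ is determined by $W$ triples (source, unit, value), one for each nonzero weight and one for each bias. For a bias, the source entry records the activation. The number of such networks is at most
\[\big((W+d+2)\,W\,(2^{2b'+1}+1)\big)^W\le\big((W+d)^2e^{3b'}\big)^W\le e^{3S},\]
where $S$ is their common size. Since $2S\ge W+b'$,
\begin{equation}\label{eq_kraft}
\sum_{g'}e^{-5S(g')}\le\sum_{W,b'\ge1}e^{-W-b'}\le1 .
\end{equation}

\emph{Step 2: discretizing the truth.} Let $\delta$ be the largest power of two with $R\delta^{\gamma_0}\le1/(2Bn^3)$. Let $N_0$ be the least power of two with $N_0\ge dn^2$, and put $\delta'=\delta/N_0$. For a shift $s\in\{0,\delta',\dots,(N_0-1)\delta'\}$, consider the cells $\prod_l[a_l,a_l+\delta)$ with $a_l\in s+\delta\Z$. The \emph{core} of such a cell is $\prod_l[a_l,a_l')$, where $a_l'=a_l+\delta-\delta'$. A given point lies outside all cores for at most $d$ of the shifts. We can therefore fix $s$ so that the cores have $\lambda$-measure at least $1-n^{-2}$. The event $G$ that every $X_i$ lies in a core then has probability at least $1-1/n$.

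For each cell $Q$ that meets $[0,1]^d$, round the value of $f$ at one of its points to a vector $\theta_Q$ of word length $O(b)$, with error at most $1/(2Bn^3)$. Let $\bar f=\theta_Q$ on $Q$. By A\ref{a2}, $H^2(\bar f,f)\le n^{-3}$. The laws of the sample under $f$ and $\bar f$ are thus within $1/n$ in total variation, and
\begin{equation}\label{eq_swap}
\E_fH^2(\hat f,f)\le2\,\E_{\bar f}H^2(\hat f,\bar f)+4/n .
\end{equation}
From now on the data are generated from $\bar f$.

\emph{Step 3: the likelihood inequality.} This step is the standard argument for minimum complexity estimators \citep{barroncover}. For a network $g'$ put
\[\Gamma(g')=\sum_{i=1}^n\log\frac{p_{\bar f(X_i)}(Y_i)}{p_{g'(X_i)}(Y_i)}\in(-\infty,\infty].\]
Then $\E e^{-\Gamma(g')/2}=(1-H^2(g',\bar f)/2)^n\le e^{-nH^2(g',\bar f)/2}$. By \eqref{eq_kraft}, the sum
\[\Xi=\sum_{g'}\exp\Big(\frac n2H^2(g',\bar f)-\frac12\Gamma(g')-5S(g')\Big)\]
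has $\E\,\Xi\le1$. In particular, almost surely only finitely many networks have $\Gamma+10S$ below any given level, so a minimizer in \eqref{eq_mle} exists. This remark applies to any measurable truth. Keeping only the term of $\hat f$ in $\Xi$ gives
\begin{equation}\label{eq_basic}
nH^2(\hat f,\bar f)\le2\log(1+\Xi)+\min_{g'}\{\Gamma(g')+10S(g')\}.
\end{equation}
The minimum is taken after the data have been seen.

\emph{Step 4: memorization.} For a cell $Q$ with core $\prod_l[a_l,a_l')$, let
\[\chi_Q(x)=\Big(1-\frac1{\delta'}\sum_{l=1}^d\big((a_l-x_l)_++(x_l-a_l')_+\big)\Big)_+ .\]
This equals $1$ on the core of $Q$ and $0$ on all other cores. For a set $\cP$ of at most $n$ cells define, coordinatewise,
\[U_\pm=\pm2^b+\sum_{Q\in\cP}(\theta_Q\mp2^b)\chi_Q,\qquad g_\cP=g-(g-U_+)_++(U_--g)_+ .\]
On the core of a cell $Q\in\cP$ we have $U_+=U_-=\theta_Q$, so $g_\cP=\bar f$ there. On the other cores $U_\pm=\pm2^b$, so $g_\cP=g$ at all their points in $[0,1]^d$. The network $g_\cP$ has word length $O(b)$, and $\cW(g_\cP)\le\cW(g)+O((d+k)(|\cP|+1))$. Also $\log(\cW(g_\cP)+d)=O(b)$. Hence, for a large constant $C_0$ and $\kappa=C_0(d+k)b$,
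\[10S(g_\cP)\le C_0b\,\cW(g)+\kappa(|\cP|+1).\]

Let $\Gamma_Q$ be the part of the sum $\Gamma(g)$ that comes from the observations with $X_i\in Q$. Choose $\cP=\{Q:\Gamma_Q>\kappa\}$. On the event $G$,
\[\Gamma(g_\cP)+10S(g_\cP)\le\sum_Q\min\{\Gamma_Q,\kappa\}+C_0b\,\cW(g)+\kappa .\]
Given the inputs, $\Gamma_Q$ is the log-likelihood ratio of two product measures. Lemma~\ref{lem_trunc} and the subadditivity of $h^2$ give
\[\E\Big[\sum_Q\min\{\Gamma_Q,\kappa\}\ \Big|\ X_1,\dots,X_n\Big]\le7\kappa\sum_{i=1}^nh^2\big(p_{\bar f(X_i)},p_{g(X_i)}\big).\]
We use \eqref{eq_basic} on $G$ and $H^2\le2$ off $G$, and obtain
\[n\,\E H^2(\hat f,\bar f)\le4+7\kappa nH^2(g,\bar f)+C_0b\,\cW(g)+\kappa .\]
Since $H^2(g,\bar f)\le2H^2(g,f)+2n^{-3}$, the lemma follows from \eqref{eq_swap}. \qed

\subsection{Proof of Lemma~\ref{lem_kl}}
Let $\theta=f(x)$, and apply Lemma~\ref{lem_vertex} to a grid box containing $\theta$, with $p=p_\theta$. By A\ref{a2}, $(1-\sqrt Z)^2\le1/4$, so $Z\ge1/4$. Hence $p_\theta\le4N\bar p\le4nN\,\tilde p(\cdot\,|\,x)$. The log-likelihood ratio is therefore at most $\kappa=\log(4nN)$, and Lemma~\ref{lem_trunc} gives
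\[\mathrm{KL}\big(p_\theta\,\|\,\tilde p(\cdot\,|\,x)\big)\le7\kappa\,h^2\big(p_\theta,\tilde p(\cdot\,|\,x)\big)\le7\kappa\big(h^2(p_\theta,p_{\hat f(x)})+2/n\big).\]
The last step uses convexity. Integrate over $x$. \qed

\section{Proof of Approximation Results (Lemma~\ref{lem_net})}\label{app_net}
The part of $\phi_v$ on level $j$ is bounded by $B2^{-j\gamma}$ and has Lipschitz constant $O(B2^{j(1-\gamma)})$. Summing over $j$ shows that $|\phi_v|\precsim B$ and $|\phi_v(u)-\phi_v(u')|\precsim B\|u-u'\|^\gamma$.

Suppose that the input, the entries of the $A_v$, and the values of the $\phi_v$ are all changed by at most $\epsilon\le1$. In both recursions every argument of a node has norm at most $R_0\asymp B^2d$. Let $e_v$ be the maximum of $\epsilon$ and the changes in $z_1,\dots,z_v$. The argument of $\phi_v$ changes by $O(Bd\,e_{v-1})$, so $z_v$ changes by at most $\epsilon+O(B(Bd\,e_{v-1})^\gamma)$. By induction,
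\begin{equation}\label{eq_stable}
e_V\le(CB^2d)^V\epsilon^{\gamma^V}.
\end{equation}
Changing only the input proves the first assertion.

For the second, choose $\epsilon$ with $\log(1/\epsilon)\asymp\ell$ so that the right side of \eqref{eq_stable} is at most $1/(nB)$. Round the entries of the matrices to accuracy $\epsilon$. Computing the arguments of all the nodes then takes $O(d)$ weights of word length $O(\ell)$. It remains to approximate each $\phi_v$ within $\epsilon$ on $[-R_0,R_0]^{t_v}$.

Choose $J\precsim\ell$ with $B\sum_{j>J}2^{-j\gamma}\le\epsilon/2$. Discard the levels above $J$ and the splines that vanish on this cube. At most $\min\{N,e^{O(\ell)}\}$ terms remain, and each has $2^j+\|\bi\|\le e^{O(\ell)}$. So it suffices to approximate each coefficient, and the function $M$ uniformly on $\R^{t_v}$, within $e^{-C\ell}$ for a large constant $C$.

Clipping each coordinate to $[0,m+1]$ takes two ReLUs and does not change $M$. On that interval the univariate spline is
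\[\frac1{m!}\sum_{i=0}^{m+1}(-1)^i\binom{m+1}{i}(u-i)_+^m .\]
Thus $M$ is a fixed polynomial in finitely many bounded ReLU units. By Lemma~\ref{lem_yar}, polarization and scaling by powers of two, a product of two bounded numbers can be computed within $e^{-C'\ell}$ using $O(\ell)$ weights of word length $O(\ell)$, for any fixed $C'$. After its coefficients are rounded, the same holds for the polynomial. Each remaining term therefore costs $O(\ell)$ weights. \qed

\section{Proofs of the Corollaries}
Write $D_j=\sum_{Q\in\cQ_j}\min\{n\Lambda_j(Q),1\}$, so that $n\varepsilon_n^2(f)=\sup_jD_j$.

\begin{proof}[Proof of Corollary~\ref{cor_dim}]
Put $q=s/(2\beta+s)$, so that the rate in question is $n^{q-1}$. Suppose that $s>d_F$. Then $\sup_j\sum_Q\Lambda_j(Q)^{q'}<\infty$ for some $q'<q$. Since $\min\{u,1\}\le u^{q'}$, we get $n\varepsilon_n^2=O(n^{q'})$, and Theorem~\ref{thm_rate}(a) applies.

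Conversely, suppose that some estimator has rate $n^{q-1}$ on a H\"older neighborhood of $f$. Theorem~\ref{thm_rate}(b) gives $n\varepsilon_n^2=O(n^q)$. Taking $n=2^i$ shows that $O(2^{iq})$ cubes of $\cQ_j$ have $\Lambda_j(Q)\ge2^{-i}$, uniformly in $j$. As $\Lambda_j(Q)\le2$, the sums $\sum_Q\Lambda_j(Q)^{q'}$ are bounded in $j$ for every $q'\in(q,1]$. Hence $d_F\le s$.

For the last claim let $s>\bar d_{2\beta}(\lambda)$ and $r=n^{-1/(2\beta+s)}$. For large $n$, at most $r^{-s}$ balls of radius $r$ cover all but $r^{2\beta}$ of the mass of $\lambda$. If $2^{-j}\ge r$, these balls meet $O(r^{-s})$ cubes of $\cQ_j$, so $D_j\le O(r^{-s})+2nr^{2\beta}$. If $2^{-j}<r$, then $D_j\le n\sigma^2L^2r^{2\beta}$. In both cases $D_j=O(n^q)$, and $d_F\le s$ as before.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor_temp}]
Take $L=B=T$. For $r=2^{-j}$ put $\tau=Tr^\beta$ and $w=r^\beta+1/T$. Define
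\[F(r)=\max\{r^{1-d},\,r^{-d}/T\},\qquad G(r)=n\min\{r^\beta,\,Tr^{2\beta}\}\asymp nw\min\{1,\tau^2\}.\]
On $(0,1]$ the function $F$ decreases and $G$ increases. They cross at a point $r_*\le n^{-1/(2\beta+d)}$. Solving $F=G$ in the three ranges $r\ge T^{-1/\beta}$, $1/T\le r\le T^{-1/\beta}$ and $r\le1/T$ gives $F(r_*)=n\psi_{n,T}$. In particular $n\psi_{n,T}\ge n^{(d-1)/(2\beta+d)}$, so the terms $1/n$ in Theorem~\ref{thm_rate} are negligible for $n\ge n_0$.

\emph{Upper bound.} The Fisher information satisfies $I(\theta)\le e^{-|\theta|}$, and $h(p_\theta,p_{\theta'})\le\frac12|\int_\theta^{\theta'}\sqrt I|$. So for $f=Tg\in\cB_T$,
\[\omega(f(x),\tau)\precsim\min\{1,\tau^2\}\exp\big(-T(|g(x)|-r^\beta)_+\big).\]
By the margin condition the exponential integrates to at most $8w$. Hence $D_j\precsim G(r)$. Outside the set $\{|g|\le r^\beta+(\log n)/T\}$ we have $\omega\precsim1/n$. The cubes that meet this set lie in $\{|g|\le r^\beta+(\log n)/T+dr\}$, so there are $O(F(r)\log n)$ of them. Thus
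\[D_j\precsim\min\{F(r),G(r)\}\log n\le F(r_*)\log n,\]
and Theorem~\ref{thm_rate}(a) applies.

\emph{Lower bound.} Let $f=Tg_0$ with $g_0(x)=(x_d-\frac12)/2$. If $\|g-g_0\|_{\cH^\beta}\le1/4$, then $\partial_dg\ge1/4$, so $Tg\in\cB_T$. By Theorem~\ref{thm_rate}(b) with $a=1/4$, it suffices to find $j$ with $D_j\succsim F(r_*)$.

If $|\theta|\le1+\tau/2$, then $\omega(\theta,\tau)\succsim\min\{1,\tau^2\}$. For $\tau\le4$ this holds because $\theta$ is bounded, and for $\tau>4$ because $[\theta-\tau,\theta+\tau]$ contains $[-1,1]$. The condition is met by $\theta=f(x)$ on the slab $0\le x_d-\frac12\le w/4$. For $j\ge1$, at least a constant multiple of $r^{1-d}\max\{1,w/r\}\asymp F(r)$ cubes meet the slab in a set of volume $\asymp r^{d-1}\min\{w,r\}$. Hence $D_j\succsim\min\{F(r),G(r)\}$. Take $r\asymp r_*$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor_small}]
Here $p_\theta$ is Bernoulli with mean $\theta$ clipped to $[0,1]$, and $L=1$, $B=2$.

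\emph{Upper bound.} Let $v=\min\{f,1-f\}$, $r=2^{-j}$ and $\tau=r^\beta$. The inequality $(\sqrt y-\sqrt{y'})^2\le\min\{|y-y'|,(y-y')^2/y\}$ gives $\omega(f,\tau)\le4\tau^2/(v+\tau)$. On a cube of side $r$, the function $v+\tau$ varies by at most a factor of two. Therefore
\[D_j\precsim\int\min\Big\{r^{-d},\frac{n\tau^2}{v+\tau}\Big\}\,d\lambda .\]
The small value bound gives $\int\min\{1,u/v\}\,d\lambda\le4u^\alpha/(1-\alpha)$ for all $u>0$. Using it with $u=\tau$ and with $u=n\tau^2r^d$, we get
\[D_j\precsim\min\big\{nr^{(1+\alpha)\beta},\ r^{-d}(nr^{2\beta+d})^\alpha,\ r^{-d}\big\}.\]
Let $r_1=n^{-1/(\beta+d)}$ and $r_2=n^{-1/(2\beta+d)}$. Use the first bound for $r\le r_1$ and the third for $r\ge r_2$. In between use the second, which is a power of $r$ and so is largest at $r_1$ or $r_2$. This gives $D_j\precsim n\psi_n$, and Theorem~\ref{thm_rate}(a) applies.

\emph{Lower bound.} Let $f(x)=\frac\alpha4x_1^{1/\alpha}$. Add nonnegative bumps of height at most $cr^\beta$ on disjoint cubes of side $r$. For small $c$ the resulting functions lie in $\cH^\beta(1)$ and between $f$ and $1/2$. They therefore lie in $\cS_\alpha$, because $(4/\alpha)^\alpha\le4$.

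For $r=r_1$, use $\asymp r^{\alpha\beta-d}$ cubes in $\{x_1\le r^{\alpha\beta}\}$, where $f\le r^\beta$. A full bump changes $f$ by $H^2\succsim r^{\beta+d}=1/n$. For $r=r_2$, use $\asymp r^{-d}$ cubes, and a full bump changes $f$ by $H^2\succsim r^{2\beta+d}=1/n$. In each case lower the bumps, if necessary, until each change is at most $1/n$. Lemma~\ref{lem_cube} gives the two terms of $\psi_n$.
\end{proof}

\section{Supporting Lemmata}\label{app_support}
The following inequality is a standard one of the type used by \citet{wongshen}.

\begin{lem}\label{lem_trunc}
For densities $p,q$ and $\kappa\ge1$, we have $\E_p\min\{\log(p/q),\kappa\}\le7\kappa\,h^2(p,q)$.
\end{lem}

\begin{proof}
Let $s=\sqrt{q/p}$. If $s\ge1/2$, then $-2\log s\le2(1-s)+2(1-s)^2$. If $s<1/2$, then $\kappa\le4\kappa(1-s)^2$. In both cases
\[\min\{-2\log s,\kappa\}\le2(1-s)+4\kappa(1-s)^2 .\]
Finally, $2\E_p(1-s)=h^2(p,q)$ and $\E_p(1-s)^2\le h^2(p,q)$.
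\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem_cube}]
The first claim is clear. For an estimator $\hat p$, let $\Delta_i(\xi)$ be the part of $H^2(\hat p,f_\xi)$ that comes from $E_i$. Suppose that $\xi$ and $\xi'$ differ only at $i$. The triangle inequality gives $\Delta_i(\xi)+\Delta_i(\xi')\ge a_i/2$. The laws $P,P'$ of the sample under $f_\xi,f_{\xi'}$ satisfy
\[\int\min\{dP,dP'\}\ge\frac12\Big(\int\sqrt{dP\,dP'}\Big)^2=\frac12(1-a_i/2)^{2n}\ge\frac18 .\]
Hence $\E_\xi\Delta_i(\xi)+\E_{\xi'}\Delta_i(\xi')\ge a_i/16$. Average over $\xi$ and sum over $i$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem_vertex}]
Suppose first that $\eta$ is finite on the box. It is monotone in each coordinate, so $\eta(\theta)=\sum_iw_i\eta(\theta_i)$ for some convex weights $w_i$. Then $\prod_ip_{\theta_i}^{w_i}=Zp_\theta$ for a constant $Z$, and $Z\le1$ by H\"older's inequality. A geometric mean lies between the minimum and the maximum, which proves the first claim.

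Now let $k=1$ and let $\eta$ be infinite at a vertex. If $\eta(\theta)$ is infinite too, then $p_\theta$ is the density at a vertex and $Z=1$ works. Otherwise, replace the infinite natural parameters by finite ones tending to them. The densities converge in $L_1(\nu)$. Along a subsequence they converge almost everywhere and $Z$ converges, so the claim passes to the limit.

The first claim gives $\int(\sqrt{Zp_\theta}-\sqrt p)^2\le\sum_ih^2(p_{\theta_i},p)=:s^2$. Comparing $L_2(\nu)$ norms yields $1-\sqrt Z\le s$. The triangle inequality then gives $h(p_\theta,p)\le2s$.
\end{proof}

\section{Supporting Results from the Literature}
\begin{lem}[\citealp{devorepopov}]\label{lem_dp}
Let $m>\beta+1$. Every real-valued $f\in\cH^\beta(L)$ equals, on $[0,1]^d$, a series $\sum_{j\ge0}\sum_{\bi\in\Z^d}c_{j,\bi}M(2^jx-\bi)$ with $|c_{j,\bi}|\le C(\beta,d,m)\,L2^{-j\beta}$.
\end{lem}

This is their B-spline decomposition of $B^\beta_{\infty,\infty}$, a space that contains $\cH^\beta$. See also \citet{suzuki}.

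\begin{lem}[\citealp{yarotsky}, Proposition 2]\label{lem_yar}
Let $\zeta(u)=2u_+-4(u-\frac12)_+$, and let $\zeta_i$ be its $i$-fold iterate. For $u\in[0,1]$ and $N\ge1$,
\[\Big|u^2-u+\sum_{i=1}^N4^{-i}\zeta_i(u)\Big|\le4^{-N-1}.\]
\end{lem}

\end{document}
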